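# LINEAR PERTURBATIONS DETERMINE THE WELL-POSEDNESS OF CONCAVE/CONVEX SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprari and Lucchetti proved that a concave/convex problem in Euclidean spaces with a unique saddle point is well-posed with respect to a class of separable perturbations. We consider arbitrary Banach spaces, and all semicontinuous concave/convex perturbations converging uniformly on bounded sets. We prove that a concave/convex problem is well-posed if and only if it is well-posed under linear perturbations, and if and only if it is Tykhonov well-posed and its small linear perturbations have a finite duality gap. We also determine the rate of convergence of the solutions. The finiteness requirement is redundant when one space is finite dimensional, and the ill-posed problems form a σ-porous set when one space is reflexive. For unconstrained problems, both conditions on the spaces are necessary. In Euclidean spaces, uniqueness of the saddle point gives well-posedness even among semicontinuous quasi concave/quasi convex functions. We end with an application to convex programming.

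*Mathematics Subject Classification.* 49K40, 49K35, 90C31, 46B10.

*Key words and phrases.* Saddle point, well-posedness, linear perturbation, duality gap, reflexivity.

## 1. Introduction

Let $X,Y$ be real Banach spaces, and let $C\subset X$, $D\subset Y$ be nonempty closed convex sets. After a translation, both contain the origin. We write $z=(x,y)$ and $\|z\|=\max\{\|x\|,\|y\|\}$, and denote closed unit balls by $B$. We put $C_R=C\cap RB$ and $D_R=D\cap RB$.

Let $\mathcal F$ be the family of the functions $f:C\times D\to\mathbb R$ which are concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$. Requiring only quasi concavity and quasi convexity, with the same semicontinuity, gives a larger family $\mathcal Q$. On both families, uniform convergence on bounded sets is described by the complete metric

$$d(f,g)=\sum_{k\ge1}2^{-k}\min\{1,\|f-g\|_k\},\qquad\text{where }\ \|h\|_R=\sup_{C_R\times D_R}|h|.$$

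To each $f$ we associate

$$\beta_f(y)=\sup_{x\in C}f(x,y),\qquad \alpha_f(x)=\inf_{y\in D}f(x,y),\qquad \omega_f(z)=\beta_f(y)-\alpha_f(x).$$

The function $\omega_f$ is nonnegative and lower semicontinuous. Its infimum is the duality gap, and its zeros are the saddle points of $f$. The problem of finding them is denoted by $S(f)$. When the supremum and the infimum are taken only over $C_R$ and $D_R$, we write $\beta_{f,R}$, $\alpha_{f,R}$ and $\omega_{f,R}$.

The next two definitions come from Cavazzuti and Morgan [CM] and from Caprari and Lucchetti [CL], respectively.

**Definition 1.1.** $S(f)$ is *Tykhonov well-posed* if $f$ has a unique saddle point $\bar z$, and $\omega_f(z_n)\to0$ implies $z_n\to\bar z$.

**Definition 1.2.** $S(f)$ is *well-posed in* $\mathcal F$ (in $\mathcal Q$) if $f$ has a unique saddle point $\bar z$ and, for every sequence $f_n\to f$ in $\mathcal F$ (in $\mathcal Q$):

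1. $\inf\omega_{f_n}<+\infty$ for all large $n$;
2. $\omega_{f_n}(z_n)-\inf\omega_{f_n}\to0$ implies $z_n\to\bar z$.

Both notions have a version *in the generalized sense*: a saddle point must exist, and $\{z_n\}$ must have a subsequence converging to some saddle point.

The simplest perturbations of $f$ are the linear ones,

$$f_{p,q}(x,y)=f(x,y)+\langle p,x\rangle+\langle q,y\rangle,\qquad (p,q)\in X^*\times Y^*.$$

**Definition 1.3.** $S(f)$ is *well-posed under linear perturbations* if Definition 1.2 holds for the sequences $f_n=f_{p_n,q_n}$ with $(p_n,q_n)\to0$ in norm. The function $f\in\mathcal F$ is *regular* if $\inf\omega_{f_{p,q}}<+\infty$ for all $(p,q)$ near the origin.

Regularity does not ask the perturbed problems to have a solution, or even a zero duality gap.

Our starting point is [CL, Theorem 4.3]. It says that, in Euclidean spaces, a concave/convex problem with a unique saddle point is well-posed with respect to the perturbations $f(x,y)+g_n(y)-h_n(x)$, where $g_n,h_n$ are convex, nonnegative, and tend to zero uniformly on bounded sets. This restriction is motivated there by [CL, Example 4.1], which however contains a miscalculation (see Example 3.1 below). We improve the theorem as follows.

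- In arbitrary Banach spaces, well-posedness in $\mathcal F$ is equivalent to well-posedness under linear perturbations, and to Tykhonov well-posedness together with regularity. This is our main result, Theorem 3.1. Theorem 3.2 determines the largest displacement of the saddle point of a well-posed problem under perturbations of size $\varepsilon$, up to an additive $O(\varepsilon)$.
- If one space is finite dimensional, Tykhonov well-posedness alone suffices. For $C=X$, $D=Y$, this fails in every other pair of spaces (Theorem 4.1).
- If both spaces are reflexive, we also characterize well-posedness in $\mathcal Q$. In Euclidean spaces it is equivalent to existence and uniqueness of the saddle point (Theorem 5.1 and Corollary 5.1).
- If one space is reflexive, the ill-posed problems are σ-porous in $\mathcal F$. For $C=X$, $D=Y$, they have nonempty interior in every other pair of spaces (Theorem 6.1).

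For convex minimum problems, the link between well-posedness and linear perturbations goes back to Asplund and Rockafellar [AR]. Beer and Lucchetti [BL] showed that Tykhonov well-posedness alone gives stability under convex perturbations, and quantitative results are in [AW2, Roy]. By Theorem 4.1, the statement of [BL] does not carry over to saddle points.

For saddle problems, the epi/hypo-convergence theory of Attouch, Azé and Wets [AW1, AAW] allows weaker convergences than ours, and identifies the cluster points of saddle points. The Euclidean concave/convex case is within its reach, and we claim no novelty for that case by itself. Azé [Az] obtained rates under strong concavity/convexity. McLinden [Mc] studied existence and the clustering of approximate solutions for a fixed saddle or quasi saddle function. Kamburova, Marinov and Zlateva [KMZ] characterized Tykhonov well-posedness through continuous perturbations that are uniformly small on the whole space. For those, finiteness of the gap is automatic, and convexity need not be preserved. Ioffe and Lucchetti [IL] proved porosity results for convex programs under linear and right-hand side perturbations.

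Theorem 3.1 needs no compactness, no strong convexity, and no minimax equality for the perturbed problems. Example 3.2 shows that this equality can indeed fail arbitrarily close to a well-posed problem.

## 2. Behavior of the level sets under perturbations

For $f\in\mathcal F$ we use the partial conjugates of convex duality theory [Ro]:

$$\Phi_f(p,y)=\sup_{x\in C}\{f(x,y)+\langle p,x\rangle\},\qquad \Psi_f(x,q)=\inf_{y\in D}\{f(x,y)+\langle q,y\rangle\}.$$

The function $\Phi_f$ is jointly convex and lower semicontinuous on $X^*\times D$, and $\Phi_f(0,\cdot)=\beta_f$. Regularity means that $\Phi_f(p,\cdot)\not\equiv+\infty$ and $\Psi_f(\cdot,q)\not\equiv-\infty$ for all small $p,q$. Passing from $f$ to $(y,x)\mapsto-f(x,y)$ exchanges the two variables, and we refer to this as *symmetry*.

Each $f(\cdot,y)$ has a continuous affine majorant, so $\beta_{f,R}(y)$ is finite. The indicator function of $RB$ is continuous at $0\in C$, so the Fenchel duality theorem gives

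$$\beta_{f,R}(y)=\min_{p\in X^*}\{\Phi_f(p,y)+R\|p\|\}\qquad(y\in D,\ R>0).\tag{2.1}$$

Given $0<\delta\le1\le M$, we call $f$ *$(\delta,M)$-regular* if:

- (R1) for every $p\in\delta B$ there is $y\in D_M$ with $\Phi_f(p,y)\le M$;
- (R2) for every $q\in\delta B$ there is $x\in C_M$ with $\Psi_f(x,q)\ge-M$.

Thus (R1) says that $\delta B$ is contained in the convex set

$$A_M(f)=\{p\in X^*:\ \Phi_f(p,y)\le M\text{ for some }y\in D_M\}.$$

The first lemma is the open mapping argument of Robinson and Ursescu [Rb, Ur].

**Lemma 2.1.** *Let $f\in\mathcal F$.*

1. *If $\delta B\subset A_M(f)+\frac\delta2B$, then $\frac\delta2B\subset A_M(f)$.*
2. *$f$ is regular if and only if it is $(\delta,M)$-regular for some $\delta,M$.*

*Proof.* 1. Let $\|p\|\le\delta/2$ and $r_0=2p$. Write inductively $r_{k-1}=p_k+r_k/2$, where $r_k\in\delta B$ and $\Phi_f(p_k,y_k)\le M$ for some $y_k\in D_M$. Then $p=\sum_{k\ge1}2^{-k}p_k$, and $y=\sum_{k\ge1}2^{-k}y_k$ belongs to $D_M$. Convexity and lower semicontinuity of $\Phi_f$, applied to the normalized partial sums, give $\Phi_f(p,y)\le M$.

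2. Only necessity needs proof. The union of the increasing sets $A_m(f)$, $m\in\mathbb N$, contains a ball $rB$. By the Baire theorem, the closure of some $A_m(f)$ contains a ball $p_0+sB$ with $p_0\in rB$. Increase $m$ so that $-p_0\in A_m(f)$. By convexity, the closure of $A_m(f)$ then contains $\frac s2B$, and part 1 gives $\frac s4B\subset A_m(f)$. This proves (R1), and (R2) follows by symmetry. □

We show next that regularity persists, with uniform constants, under perturbations which are controlled on a single ball.

**Lemma 2.2.** *Let $f\in\mathcal F$ be $(\delta,M)$-regular and let $R\ge11M/\delta$. Then every $g\in\mathcal F$ with $\|g-f\|_R\le1$ is $(\delta/2,M+1)$-regular.*

*Proof.* Fix $p\in\delta B$ and take $y\in D_M$ with $\Phi_f(p,y)\le M$. Then $g(x,y)+\langle p,x\rangle\le M+1$ on $C_R$. Formula (2.1), applied to $g_{p,0}$, provides $p'$ such that

$$\Phi_g(p+p',y)+R\|p'\|\le M+1.$$

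In particular, $p+p'\in A_{M+1}(g)$. By (R2) with $q=0$, there is $x_0\in C_M$ with $f(x_0,y)\ge-M$. Hence

$$\Phi_g(p+p',y)\ge-M-1-M(\delta+\|p'\|).$$

The two inequalities give $(R-M)\|p'\|\le5M$, so $\|p'\|\le\delta/2$. Thus $\delta B\subset A_{M+1}(g)+\frac\delta2B$. Lemma 2.1 yields (R1) for $g$, and (R2) follows by symmetry. □

The third lemma is an exact penalty estimate. It converts the restricted gap into the true one, at the cost of a small displacement.

**Lemma 2.3.** *Let $f\in\mathcal F$ be $(\delta,M)$-regular.*

1. *We have $-M\le\sup\alpha_f\le\inf\beta_f\le M$. Moreover, $\|z\|\le3M/\delta$ whenever $\omega_f(z)\le\inf\omega_f+1$.*
2. *If $R\ge4M/\delta$ and $z\in C_R\times D_R$, there is $\tilde z\in C\times D$ such that*

$$\omega_f(\tilde z)\le\omega_{f,R}(z),\qquad\|\tilde z-z\|\le\frac4\delta\big(\omega_{f,R}(z)-\inf\omega_f\big).$$

*Proof.* 1. The first assertion follows from (R1) and (R2) with $p=0$, $q=0$. Given $y\in D$, apply (R2) to some $q\in\delta B$ with $\langle q,y\rangle=-\delta\|y\|$. This gives $\beta_f(y)\ge\delta\|y\|-M$. If $\omega_f(z)\le\inf\omega_f+1$, then $\beta_f(y)\le M+1$, and so $\|y\|\le3M/\delta$. The bound on $x$ is symmetric.

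2. Put $b=\inf\beta_f$ and $t=\beta_{f,R}(y)-b$. We claim that $t\ge0$, and that some $\tilde y\in D$ satisfies

$$\beta_f(\tilde y)\le b+t,\qquad\|\tilde y-y\|\le4t/\delta.\tag{2.2}$$

By (2.1), there is $p$ with $\Phi_f(p,y)=b+t-R\|p\|$. If $p=0$, take $\tilde y=y$. Otherwise choose $y'\in D_M$ with $\Phi_f(-\delta p/\|p\|,y')\le M$, and set

$$\lambda=\frac{\|p\|}{\delta+\|p\|},\qquad\tilde y=(1-\lambda)y+\lambda y'.$$

The same convex combination of $p$ and $-\delta p/\|p\|$ is zero. Since $M-b\le2M$ and $\lambda=(1-\lambda)\|p\|/\delta$, convexity of $\Phi_f$ gives

$$0\le\beta_f(\tilde y)-b\le(1-\lambda)(t-R\|p\|)+2M\lambda\le(1-\lambda)\Big(t-\frac R2\|p\|\Big).$$

Therefore $\|p\|\le2t/R$ and $\beta_f(\tilde y)\le b+t$. Also $\|\tilde y-y\|\le2R\lambda\le4t/\delta$, which proves the claim.

By symmetry, $s=\sup\alpha_f-\alpha_{f,R}(x)$ is nonnegative, and there is $\tilde x$ satisfying the counterpart of (2.2). As $s+t=\omega_{f,R}(z)-\inf\omega_f$, the point $(\tilde x,\tilde y)$ has the required properties. □

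**Theorem 2.1.** *Let $f\in\mathcal F$ be regular. There are $R,K>0$ such that, whenever $g\in\mathcal F$ and $\|g-f\|_R\le\varepsilon\le1$:*

1. *$g$ is regular and $|\inf\omega_g-\inf\omega_f|\le2\varepsilon$;*
2. *for every $z$ with $\omega_g(z)\le\inf\omega_g+1$ there is $\tilde z\in C\times D$ with*

$$\omega_f(\tilde z)\le\omega_g(z)+2\varepsilon,\qquad\|\tilde z-z\|\le K\big(\omega_g(z)+2\varepsilon-\inf\omega_f\big).$$

*Proof.* By Lemmas 2.1 and 2.2, there are $\delta,M,R$ such that every $g\in\mathcal F$ with $\|g-f\|_R\le1$, including $f$ itself, is $(\delta,M)$-regular. Increase $R$ so that $R\ge4M/\delta$, and put $K=4/\delta$.

A point $z$ as in part 2 lies in $C_R\times D_R$, by the first part of Lemma 2.3. Hence

$$\omega_{f,R}(z)\le\omega_{g,R}(z)+2\varepsilon\le\omega_g(z)+2\varepsilon,$$

and the second part of that lemma provides $\tilde z$. In particular, $\inf\omega_f\le\inf\omega_g+2\varepsilon$. The same argument applies with $f$ and $g$ exchanged. □

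We shall also need the theorem of Sion [Si]. It states that $\sup\inf f=\inf\sup f$ for an upper semicontinuous quasi concave/lower semicontinuous quasi convex function on a product of two convex sets, one of which is compact. Closed convex sets are weakly closed, so we may apply it to functions of $\mathcal Q$ in the weak topologies.

**Corollary 2.1.** *If $X$ or $Y$ is reflexive, then $\inf\omega_f=0$ for every regular $f\in\mathcal F$.*

*Proof.* By the Sion theorem, the restriction of $f$ to $C_R\times D_R$ has a value. This value is finite, since it lies between $\alpha_{f,R}(0)$ and $\beta_{f,R}(0)$. So the infimum of $\omega_{f,R}$ on $C_R\times D_R$ is zero. Now apply Lemma 2.3 with $R$ large. □

## 3. Characterization of well-posedness in Banach spaces

We first prove that an approximate saddle point is an exact one for a nearby function. For perturbations which need not preserve convexity, a statement of this kind is [KMZ, Theorem 3.5]. Here we must stay in $\mathcal F$.

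**Lemma 3.1.** *Let $f\in\mathcal F$ and $t=\omega_f(x_0,y_0)<+\infty$. Then $(x_0,y_0)$ is a saddle point of a function of $\mathcal F$ which differs from $f$ by at most $t/2$ on all of $C\times D$.*

*Proof.* Put $b=\beta_f(y_0)$, so that $b\le f(x_0,y)+t$ for all $y\in D$. Define

$$g(x,y)=\sup\{\lambda f(u,y)+(1-\lambda)b:\ 0<\lambda\le1,\ u\in C,\ \lambda u+(1-\lambda)x_0=x\}.$$

Taking $\lambda=1$ gives $g\ge f$, and concavity of $f(\cdot,y)$ gives $g\le f+t$. Clearly $g(x,y_0)\le b$. Taking $u=x_0$ and $\lambda\to0$ gives $g(x_0,y)\ge b$. So $(x_0,y_0)$ is a saddle point of $g$, and $g-t/2$ is the required function once we know that $g\in\mathcal F$.

The function $g(x,\cdot)$ is a supremum of convex lower semicontinuous functions. If $(\lambda_i,u_i)$ is admissible for $x_i$, $i=1,2$, and $\theta\in(0,1)$, then

$$\lambda=\theta\lambda_1+(1-\theta)\lambda_2,\qquad u=\big(\theta\lambda_1u_1+(1-\theta)\lambda_2u_2\big)/\lambda$$

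is admissible for $\theta x_1+(1-\theta)x_2$. Concavity of $g(\cdot,y)$ thus follows from that of $f(\cdot,y)$.

For upper semicontinuity, let $x_n\to x$, and let $(\lambda_n,u_n)$ attain $g(x_n,y)$ within $1/n$. Passing to subsequences, we may suppose $\lambda_n\to\lambda$. If $\lambda>0$, then $u_n$ converges in $C$, and upper semicontinuity of $f(\cdot,y)$ gives $\limsup g(x_n,y)\le g(x,y)$.

If $\lambda=0$, fix $s\in(0,1)$. For large $n$, the point $w_n=x_0+(x_n-x_0)/s$ lies on the segment $[x_0,u_n]$, and

$$sf(w_n,y)\ge\lambda_nf(u_n,y)+(s-\lambda_n)f(x_0,y).$$

The points $w_n$ converge to some $w\in C$, and $(s,w)$ is admissible for $x$. Hence

$$\limsup g(x_n,y)\le sf(w,y)-sf(x_0,y)+b\le g(x,y)+st.$$

Let $s\to0$. □

Here is the main result.

**Theorem 3.1.** *Let $X,Y$ be arbitrary Banach spaces and let $f\in\mathcal F$. The following are equivalent:*

- (a) *$S(f)$ is well-posed in $\mathcal F$;*
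- (b) *$S(f)$ is well-posed under linear perturbations;*
- (c) *$S(f)$ is Tykhonov well-posed and $f$ is regular;*
- (d) *$f$ is regular and has a unique saddle point $\bar z$, and $z_n\to\bar z$ whenever $f_n\to f$ in $\mathcal F$ and $z_n$ is a saddle point of $f_n$.*

*Conditions* (a), (b), (c) *are also equivalent when well-posedness is understood in the generalized sense.*

*Proof.* Clearly (a) implies (b). Assume (b). The constant sequence $f_n=f$ gives Tykhonov well-posedness. If $f$ were not regular, there would be $(p_n,q_n)\to0$ with $\inf\omega_{f_{p_n,q_n}}=+\infty$ for all $n$, contrary to the first requirement of Definition 1.2. So (c) holds.

Assume (c), and let $f_n\to f$ in $\mathcal F$. By Theorem 2.1, $\inf\omega_{f_n}$ is eventually finite and tends to $\inf\omega_f=0$. Suppose $\omega_{f_n}(z_n)-\inf\omega_{f_n}\to0$. The same theorem gives, for large $n$, points $\tilde z_n$ with

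$$\omega_f(\tilde z_n)\to0,\qquad\|\tilde z_n-z_n\|\to0.$$

Then $\tilde z_n$ converges to the saddle point, and so does $z_n$. This proves (a). These arguments also apply in the generalized sense, with subsequences.

Conditions (a) and (c) together give (d). Finally, assume (d) and let $\omega_f(z_n)\to0$. By Lemma 3.1, for large $n$ the point $z_n$ is a saddle point of some $f_n\in\mathcal F$, with $f_n\to f$. Hence $z_n\to\bar z$, and (c) holds. □

By (d), the Hadamard variant of Definition 1.2 mentioned in [CL], in which only exact solutions are tested, is equivalent to well-posedness in $\mathcal F$.

**Theorem 3.2.** *Let $S(f)$ be well-posed in $\mathcal F$, with saddle point $\bar z$. Let $R,K$ be as in Theorem 2.1, and put*

$$\mu(t)=\sup\{\|z-\bar z\|:\ \omega_f(z)\le t\}.$$

*If $g\in\mathcal F$ and $\|g-f\|_R\le\varepsilon\le1$, then $\inf\omega_g\le2\varepsilon$, and*

$$\omega_g(z)\le\eta\le1\quad\Longrightarrow\quad\|z-\bar z\|\le\mu(\eta+2\varepsilon)+K(\eta+2\varepsilon).$$

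*Moreover, the supremum $\Delta(\varepsilon)$ of $\|z-\bar z\|$ over all saddle points $z$ of all such functions $g$ satisfies*

$$\mu(2\varepsilon)\le\Delta(\varepsilon)\le\mu(2\varepsilon)+2K\varepsilon.$$

*Proof.* The upper estimates follow from Theorem 2.1, with $\inf\omega_f=0$, and the triangle inequality. The lower estimate follows by applying Lemma 3.1 at each point where $\omega_f\le2\varepsilon$. □

**Example 3.1.** Let $C=X\ne\{0\}$, $D=Y=X^*$ and $f(x,y)=\langle y,x\rangle$. Then $\omega_f$ is zero at the origin and $+\infty$ elsewhere, so $S(f)$ is Tykhonov well-posed. We have $\Phi_f(p,-p)=0$, while for $q\in X^{**}$ the value $\Psi_f(x,q)$ is finite exactly when $q=-x$. Thus $S(f)$ is well-posed in $\mathcal F$ if and only if $X$ is reflexive. Here $\mu=0$ and $f_{p,0}$ has the saddle point $(0,-p)$, so the linear term in Theorem 3.2 cannot be omitted.

In particular, $f(x,y)=xy$ is well-posed on $\mathbb R\times\mathbb R$. The contrary is asserted in [CL, Example 4.1], on the ground that $\omega_{f_n}\equiv+\infty$ for $f_n(x,y)=xy+\frac1nx(y-1)$. In fact $(0,\frac1{n+1})$ is a saddle point of $f_n$.

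**Example 3.2.** Let $X$ be nonreflexive, $C=X$, $D=Y=X^*$, and fix $\xi\in X^{**}\setminus X$. Put

$$\psi(y)=\max\{\langle\xi,y\rangle,0\}+\tfrac12\|y\|^2,\qquad f(x,y)=\psi(y)-\langle y,x\rangle.$$

Then $\Phi_f(p,y)$ equals $\psi(p)$ for $y=p$, and $+\infty$ otherwise. Also $\Psi_f$ is finite everywhere, so $f$ is regular. The formula for the conjugate of a sum gives

$$\alpha_f(x)=-\tfrac12\operatorname{dist}(x,[0,\xi])^2\le-c\|x\|^2$$

for some $c>0$, because the projection of $X\oplus\mathbb R\xi$ onto $X$ is bounded. By Theorem 3.1, $S(f)$ is well-posed in $\mathcal F$.

Now take $p$ with $\langle\xi,p\rangle=1$. For $t>0$, the upper value of $f_{tp,0}$ is $\psi(tp)\ge t$, and its lower value is at most $t^2\|p\|^2/(4c)$. So arbitrarily small linear perturbations have a positive gap, and the bound $\inf\omega_g\le2\varepsilon$ has the right order. Moreover, the upper value is not differentiable at $t=0$. Hence differentiability of the value function, the tool used in [CL, Theorem 4.4], is not necessary for well-posedness.

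## 4. When Tykhonov well-posedness is enough

We now determine the pairs of spaces for which regularity can be dropped from condition (c).

**Theorem 4.1.**

1. *Let $X$ or $Y$ be finite dimensional and let $f\in\mathcal F$. If $S(f)$ is Tykhonov well-posed (in the generalized sense), then it is well-posed in $\mathcal F$ (in the generalized sense).*
2. *Let both spaces be infinite dimensional, with $C=X$ and $D=Y$. Then there is $f\in\mathcal F$ with $\omega_f(0)=0$ and $\omega_f(z)\ge\|z\|/3$ for all $z$, such that $S(f)$ is not well-posed in $\mathcal F$.*

*Proof.* 1. By symmetry, suppose $\dim X<\infty$. We must prove that $f$ is regular. Let $(\bar x,\bar y)$ be a saddle point. The set $\{\omega_f\le t\}$ is bounded for some $t>0$, since otherwise there would be $z_n$ with $\omega_f(z_n)\to0$ and $\|z_n\|\to\infty$. Hence the set of maximizers of $\alpha_f$ is bounded. By convexity, there are also $c,c'>0$ with $\beta_f(y)\ge c\|y\|-c'$ on $D$. The biconjugation theorem gives, for $y\in D$,

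$$\inf_{p\in X^*}\{\Phi_f(p,y)-\langle p,x\rangle\}=\begin{cases}f(x,y),&x\in C,\\-\infty,&x\notin C.\end{cases}\tag{4.1}$$

The set $P=\{p:\Phi_f(p,\cdot)\not\equiv+\infty\}$ is convex and contains $0$. If $0$ were not interior to $P$, there would be $u\ne0$ with $\langle p,u\rangle\le0$ on $P$. By (4.1), we would then have $\bar x+su\in C$ and $f(\bar x+su,y)\ge f(\bar x,y)$ for all $s\ge0$ and $y\in D$. So a half-line would maximize $\alpha_f$, which is impossible. Thus $0\in\operatorname{int}P$.

Now let $\|q\|\le c$. The convex function

$$v(p)=\inf_{y\in D}\{\Phi_f(p,y)+\langle q,y\rangle\}$$

is finite at $0$ and less than $+\infty$ on $P$. Therefore it has a subgradient $x\in X$ at $0$. This means that $\Phi_f(p,y)-\langle p,x\rangle\ge v(0)-\langle q,y\rangle$ for all $p$ and $y$. By (4.1), $x\in C$ and $\Psi_f(x,q)\ge v(0)$. So $f$ is regular, and Theorem 3.1 applies.

2. We use the classical Markushevich construction. A finite biorthogonal system $(x_i,x_i^*)_{i\le n}$ in $X$ can be extended so that the span of its functionals contains a prescribed $u^*$. Indeed, let $x_{n+1}^*=u^*-\sum_{i\le n}\langle u^*,x_i\rangle x_i^*$ if this is nonzero. Otherwise let $x_{n+1}^*$ be any nonzero functional vanishing at $x_1,\dots,x_n$. Choose $w$ with $\langle x_{n+1}^*,w\rangle=1$, and put $x_{n+1}=w-\sum_{i\le n}\langle x_i^*,w\rangle x_i$.

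At each stage, include in this way finitely many unit functionals which norm, within a factor $2$, the span of the vectors chosen in the previous stages. We obtain an infinite biorthogonal system. Put $X_0=\operatorname{span}\{x_n\}$. If $x$ is annihilated by all the $x_n^*$, then $\|u\|\le2\|u-x\|$ for all $u\in X_0$, and hence

$$\|x\|\le3\operatorname{dist}(x,X_0).\tag{4.2}$$

Construct $(y_n,y_n^*)$ and $Y_0$ in the same way. With $c_n=2^{-n}/(\|x_n^*\|\,\|y_n^*\|)$, define $f\in\mathcal F$ by

$$f(x,y)=\sum_nc_n\langle x_n^*,x\rangle\langle y_n^*,y\rangle-\operatorname{dist}(x,X_0)+\operatorname{dist}(y,Y_0).$$

If $\langle y_n^*,y\rangle\ne0$ for some $n$, testing on the line $\mathbb Rx_n$ gives $\beta_f(y)=+\infty$. Otherwise $\beta_f(y)=\operatorname{dist}(y,Y_0)\ge\|y\|/3$, by the analogue of (4.2). Similarly, $\alpha_f(x)\le-\|x\|/3$ and $\alpha_f(0)=0$. This gives the stated properties of $\omega_f$.

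Finally, let $p=\sum_nn^{-2}x_n^*/\|x_n^*\|$. If $\Phi_f(sp,y)<+\infty$, testing on $\mathbb Rx_n$ gives $c_n\langle y_n^*,y\rangle+s\langle p,x_n\rangle=0$. Thus $|s|n^{-2}\le2^{-n}\|y\|$ for all $n$, which forces $s=0$. So $f$ is not regular. □

## 5. The quasi concave/quasi convex case

Conjugate duality is not available in $\mathcal Q$. In reflexive spaces, weak compactness can take its place.

**Theorem 5.1.** *Let $X$ and $Y$ be reflexive, and let $f\in\mathcal Q$ have a saddle point $\bar z$. Then $S(f)$ is well-posed in $\mathcal Q$ if and only if the following holds:*

(L) *for every $r>0$ there are $R,c>0$ such that $\omega_{f,R}(z)\ge c$ whenever $z\in C\times D$ and $\|z-\bar z\|=r$.*

*In this case, every $g\in\mathcal Q$ close enough to $f$ has a saddle point.*

*Proof.* The restricted gap increases with the sets over which it is computed, so (L) does not depend on the choice of the origin. We may therefore suppose $\bar z=0$ and $f(0,0)=0$.

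Assume (L), fix $r$, and take $R,c$ accordingly, with $R\ge r$. Since $\alpha_{f,R}(0)=0$, we have $\beta_{f,R}(y)\ge c$ for $y\in D$ with $\|y\|=r$. Let $g\in\mathcal Q$ with $\|g-f\|_R\le c/4$. The quasi convex function $\beta_{g,R}$ is at most $c/4$ at the origin, and at least $3c/4$ for $\|y\|=r$. Hence it is at least $3c/4$ for $\|y\|\ge r$. For $\|y\|\le r$ we have $\beta_{g,R}(y)\ge g(0,y)\ge-c/4$. Together with the symmetric bounds on $\alpha_{g,R}$, this gives

$$\omega_g(z)\ge\omega_{g,R}(z)\ge c/2\qquad\text{for }\|z\|\ge r.\tag{5.1}$$

For $\rho\ge R$, the Sion theorem and weak compactness provide a saddle point of $g$ on $C_\rho\times D_\rho$. By (5.1), its norm is less than $r$. So the sets

$$\{z\in C_r\times D_r:\ \omega_{g,\rho}(z)\le0\},\qquad\rho\ge R,$$

are nonempty. They decrease with $\rho$, and they are weakly compact because $\beta_{g,\rho}$ and $-\alpha_{g,\rho}$ are weakly lower semicontinuous. Since $\omega_{g,\rho}\uparrow\omega_g$, any point of their intersection is a saddle point of $g$. Thus $\inf\omega_g=0$. As $r$ is arbitrary, (5.1) now gives both the uniqueness of $\bar z$ and well-posedness in $\mathcal Q$.

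Conversely, suppose (L) fails for some $r$. For each integer $n\ge r$ there is $z_n=(x_n,y_n)$ with $\|z_n\|=r$ and $\omega_{f,n}(z_n)<1/n$. Let $k_n(x)$ be $+\infty$ for $\|x\|\le n$ and $0$ otherwise. Let $l_n(y)$ be $-\infty$ for $\|y\|\le n$ and $0$ otherwise. Define

$$f_n(x,y)=\max\{\min\{f(x,y),k_n(x)\},\,l_n(y)\}.$$

This function is real valued. Its upper level sets in $x$ and its lower level sets in $y$ are closed and convex, so $f_n\in\mathcal Q$. It agrees with $f$ on $C_n\times D_n$, so $f_n\to f$.

Outside $C_n$ we have $f_n(\cdot,y_n)\le0\le f(0,y_n)$, and therefore $\beta_{f_n}(y_n)=\beta_{f,n}(y_n)$. Likewise $\alpha_{f_n}(x_n)=\alpha_{f,n}(x_n)$. Hence $\omega_{f_n}(z_n)\to0$ while $\|z_n\|=r$, and $S(f)$ is not well-posed in $\mathcal Q$. □

The first consequence contains [CL, Theorem 4.3]. It weakens convexity to quasi convexity, and removes the restriction on the form of the perturbations.

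**Corollary 5.1.** *Let $X$ and $Y$ be finite dimensional and let $f\in\mathcal Q$. Then $S(f)$ is well-posed in $\mathcal Q$ if and only if $f$ has exactly one saddle point.*

*Proof.* Let $\bar z$ be the only saddle point. Then $\omega_f>0$ on the compact set $\Sigma=\{z\in C\times D:\|z-\bar z\|=r\}$. The relatively open sets $\{\omega_{f,n}>1/n\}$ increase with $n$ and cover $\Sigma$, so one of them contains it. This is (L). The converse is part of the definition. □

**Corollary 5.2.** *Let $X$ and $Y$ be reflexive and let $f\in\mathcal F$. If $S(f)$ is well-posed under linear perturbations, then it is well-posed in $\mathcal Q$.*

*Proof.* By Theorem 3.1 and Lemma 2.1, $S(f)$ is Tykhonov well-posed and $f$ is $(\delta,M)$-regular. Given $r>0$, take $R\ge\max\{4M/\delta,\|\bar z\|+r\}$. If (L) failed for this $r$, there would be $z_n$ with $\|z_n-\bar z\|=r$ and $\omega_{f,R}(z_n)\to0$. Lemma 2.3 would give $\tilde z_n$ with $\omega_f(\tilde z_n)\to0$ and $\|\tilde z_n-z_n\|\to0$, contradicting Tykhonov well-posedness. □

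## 6. How many problems are well-posed

A set $E\subset\mathcal F$ is *porous* if there is $\gamma>0$ such that every open ball centered in $E$, of radius $r\le1$, contains an open ball of radius $\gamma r$ disjoint from $E$. A countable union of porous sets is *σ-porous*, and its complement contains a dense $G_\delta$ set.

The first part of the next theorem follows the usual scheme for porosity of ill-posed minimum problems (see [DR]). The second transplants Wald's game [Wa], in which the player naming the larger integer wins. The link between minimax equalities and weak compactness goes back to Simons [Sm].

**Theorem 6.1.**

1. *If $X$ or $Y$ is reflexive, the functions $f\in\mathcal F$ for which $S(f)$ is not well-posed in $\mathcal F$ form a σ-porous set.*
2. *If neither space is reflexive, and $C=X$, $D=Y$, then $\inf\omega_g>0$ for all $g$ in a nonempty open subset of $\mathcal F$.*

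*Proof.* 1. We show first that the nonregular functions form a porous set. Given $f\in\mathcal F$ and $0<r\le1$, choose an integer $k$ with $r/4<2^{-k}\le r/2$. Put

$$g(x,y)=f(x,y)-L(\|x\|-k)^++L(\|y\|-k)^+.$$

Then $d(f,g)\le r/2$. Take $L$ so large that $g(x,0)\le g(0,0)-3$ for $\|x\|=k+1$, and $g(0,y)\ge g(0,0)+3$ for $\|y\|=k+1$. If $h\in\mathcal F$ and $d(h,g)<r/8$, then $\|h-g\|_{k+1}<1$. By concavity,

$$h(x,0)\le h(0,0)-\frac{\|x\|}{k+1}\qquad\text{for }x\in C,\ \|x\|\ge k+1.$$

So $\Phi_h(p,0)<+\infty$ for small $p$. Symmetrically, $\Psi_h(0,q)>-\infty$ for small $q$. Thus $h$ is regular.

Next, let $E_m$ be the set of the $(1/m,m)$-regular functions $f$ such that $\operatorname{diam}\{\omega_f\le t\}>2/m$ for every $t>0$. Suppose $f$ is regular and belongs to no $E_m$. The closed sets $\{\omega_f\le t\}$, $t>0$, are nonempty by Corollary 2.1, and their diameters tend to zero with $t$. By completeness, $S(f)$ is Tykhonov well-posed, hence well-posed by Theorem 3.1. It remains to prove that each $E_m$ is porous.

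Let $f\in E_m$, $0<r\le1$ and $\sigma=r/(6m^2)$. Choose $z_0=(x_0,y_0)$ with $\omega_f(z_0)\le\sigma/(4m)$. By Lemma 2.3, $\|z_0\|\le3m^2$. The function

$$g(x,y)=f(x,y)-\sigma\|x-x_0\|+\sigma\|y-y_0\|$$

satisfies $d(f,g)\le\sigma(2+3m^2)\le5r/6$. Put $N=3m^2+1$, and let $h\in\mathcal F$ with $d(h,g)<2^{-N}\sigma/(4m)$. Then $d(h,f)<r$ and $\|h-g\|_N<\sigma/(4m)$.

The convex function $z\mapsto h(x_0,y)-h(x,y_0)$ is a minorant of $\omega_h$ and vanishes at $z_0$. For $\|z-z_0\|=1/m$, it is at least

$$-\omega_f(z_0)+\frac\sigma m-\frac\sigma{2m}\ge\frac\sigma{4m}.$$

Hence $\omega_h(z)\ge\sigma/(4m)$ whenever $\|z-z_0\|\ge1/m$, and $h\notin E_m$. The radius $2^{-N}\sigma/(4m)$ equals $r$ times a constant depending only on $m$, so $E_m$ is porous.

2. By a theorem of James [Ja], a nonreflexive space $X$ has sequences $\{x_j\}$ and $\{x_i^*\}$, in the unit balls of $X$ and $X^*$, such that $\langle x_i^*,x_j\rangle$ equals $1/2$ for $i\le j$ and $0$ for $i>j$. Take $\{y_j\}$, $\{y_i^*\}$ likewise, and let $U=\operatorname{conv}\{x_i\}$, $V=\operatorname{conv}\{y_j\}$. For finite convex combinations $u=\sum\lambda_ix_i$ and $v=\sum\nu_jy_j$, whose coefficients are uniquely determined, put

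$$\kappa(u,v)=\sum_{i>j}\lambda_i\nu_j=2\sum_j\nu_j\langle x_{j+1}^*,u\rangle=1-2\sum_i\lambda_i\langle y_i^*,v\rangle.$$

This function takes values in $[0,1]$, and is affine and $2$-Lipschitz in each variable. Moreover, $\sup_u\kappa(u,v)=1$ for each $v$, and $\inf_v\kappa(u,v)=0$ for each $u$. Define

$$f(x,y)=\sup_{u\in U}\,\inf_{v\in V}\{\kappa(u,v)-4\|x-u\|+4\|y-v\|\}.$$

The inner infimum is convex in $y$ and jointly concave in $(x,u)$. So $f$ is concave/convex. It is also finite and Lipschitz, and hence belongs to $\mathcal F$. It is regular, because $f(x,0)\le9-4\|x\|$ and $f(0,y)\ge4\|y\|-8$.

Given $y\in Y$ and $\eta>0$, choose $v_0\in V$ with $\|y-v_0\|\le\operatorname{dist}(y,V)+\eta$. For $v\in V$ we have $\|v-v_0\|\le2\|y-v\|+\eta$, so

$$\kappa(u,v)+4\|y-v\|\ge\kappa(u,v_0)-2\eta.$$

Thus $f(u,y)\ge\kappa(u,v_0)-2\eta$ for all $u\in U$. It follows that $\beta_f(y)\ge1$.

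Similarly, given $x\in X$, there is $u_0\in U$ with $\kappa(u,v)-4\|x-u\|\le\kappa(u_0,v)+2\eta$ for all $u,v$. Then $f(x,v)\le\kappa(u_0,v)+2\eta$ for all $v\in V$, and it follows that $\alpha_f(x)\le0$.

Hence $\inf\omega_f\ge1$. By Theorem 2.1, $\inf\omega_g\ge1/2$ for all $g$ in a neighborhood of $f$. □

## 7. An application to convex programming

Let $Y$ be any Banach space, and consider the problem

$$\mathbf P:\qquad\text{minimize }\varphi(y)\quad\text{subject to}\quad y\in D,\ \ G(y)\le0,\ \ H(y)=0.$$

Here $\varphi:D\to\mathbb R$ and the components of $G:D\to\mathbb R^l$ are convex and lower semicontinuous, and $H:Y\to\mathbb R^k$ is continuous and affine. With $C=\mathbb R^l_+\times\mathbb R^k$, the Lagrangian

$$f(\lambda,y)=\varphi(y)+\langle\lambda,(G(y),H(y))\rangle$$

belongs to $\mathcal F$, and $\alpha_f$ is the dual function. A Lagrange multiplier is a point of $C$ at which $\alpha_f$ equals the optimal value of $\mathbf P$.

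**Theorem 7.1.** *Suppose that $\mathbf P$ has a solution $\bar y$ to which all feasible minimizing sequences converge, and exactly one Lagrange multiplier $\bar\lambda$. Let $\mathbf P_n$ be problems of the same form, with Lagrangians $f_n$, whose data $\varphi_n,G_n,H_n$ converge to $\varphi,G,H$ uniformly on the bounded subsets of $D$.*

*Then, for large $n$, $\mathbf P_n$ is feasible, has finite value and has no duality gap. If $y_n$ is feasible for $\mathbf P_n$, $\lambda_n\in C$ and $\varphi_n(y_n)-\alpha_{f_n}(\lambda_n)\to0$, then $y_n\to\bar y$ and $\lambda_n\to\bar\lambda$.*

*Proof.* The function $\beta_f$ equals $\varphi$ on the feasible set and $+\infty$ elsewhere, so its minimizing sequences converge to $\bar y$. The function $\alpha_f$ is concave and upper semicontinuous, with the unique maximizer $\bar\lambda$. By compactness, it stays a positive amount below its maximum on each sphere around $\bar\lambda$. By concavity, the same holds outside that sphere. So its maximizing sequences converge to $\bar\lambda$.

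Thus $S(f)$ is Tykhonov well-posed, and by Theorem 4.1 it is well-posed in $\mathcal F$. Since $f_n\to f$, the first assertion follows from Theorem 2.1 and Corollary 2.1. The second follows from well-posedness, as $\omega_{f_n}(\lambda_n,y_n)\to0$. □

When $Y$ is Euclidean, the assumption on $\bar y$ reduces to existence and uniqueness of the solution. So Theorem 7.1 contains [CL, Theorem 4.4], which treats exact solutions under linear perturbations of a coercive cost and changes of the right-hand sides.
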